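# Hybrid ISTA Solves Basis Pursuit: A Sharp Threshold for Regularization Tied to the Step Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid ISTA (HCISTA) inserts an arbitrary neural network into each ISTA iteration and bounds the next regularization parameter by $C$ times the last step length. This bound sends the parameter to zero, so it is unclear which problem the algorithm solves. In this paper, we determine the limit. We first prove that, for every network, the iterates have finite length and converge to a least-squares solution. Furthermore, when the parameter is kept as large as the bound permits, all runs converge to a basis pursuit solution if and only if $C\ge C_*$. The constant $C_*$ is explicit and is finite for every matrix. The worst network increases it by a factor below $1.55$. If $C>C_*$ and no step reduces the parameter by more than a fixed factor, convergence is linear, and no network improves the worst-case order of the rate. For Gaussian measurements, HCISTA then has exactly the Donoho–Tanner phase transition, whatever the network.

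## 1 Introduction

Sparse recovery seeks a vector $x\in\mathbb R^N$ with few nonzero entries from measurements $b\in\mathbb R^M$. A standard estimator is the Lasso,

$$\min_x\ F_\lambda(x)=f(x)+\lambda g(x),\qquad f(x)=\tfrac12\|Ax-b\|^2,\quad g(x)=\|x\|_1, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The iterative shrinkage-thresholding algorithm (ISTA) [2] solves Eq. (1) by iterating

$$T_\lambda(x)=\operatorname{prox}_{t\lambda g}\big(x-t\nabla f(x)\big). \tag{2}$$

For the $\ell_1$ norm, the proximal map is the soft-thresholding operator $\mathcal S_{t\lambda}$.

Zheng *et al.* [1] introduced HCISTA, which averages an ISTA step with a second ISTA step taken from the output of a free-form network. Its regularization parameter varies with the iteration, subject to

$$0<\lambda^{n+1}\le\min\{\lambda^n,\ C\|x^{n+1}-x^n\|\}. \tag{3}$$

Under a boundedness assumption on the network, Theorem 2 of [1] states that the iterates converge to an optimum of the Lasso objective. However, the steps tend to zero, so Eq. (3) forces $\lambda^n\to0$. The limiting objective is $f$ alone, and its minimizers form an affine space when $M<N$. This raises the question: *which point of that space does HCISTA select, and can the network change the selection?*

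The natural candidate is a solution of basis pursuit,

$$\min\{g(x):\ Ax=b\}. \tag{4}$$

The experiments in [1, Section 6.1.2] point this way, since the recovery error keeps decreasing even with untrained networks. The general theory of vanishing regularization does not explain them. It requires $\sum_n\lambda^n=\infty$, and we show that Eq. (3) forces $\sum_n\lambda^n<\infty$.

Table 1 compares the available guarantees for reaching a solution of Eq. (4) with ISTA steps.

**Table 1.** Guarantees for ISTA with vanishing thresholds.

| Method | Free-form network | Condition | Rate |
|---|---|---|---|
| Diagonal methods [11]–[13] | no | $\sum\lambda^n=\infty$ | sublinear bounds |
| Homotopy [8]–[10] | no | restricted eigenvalues or coherence | linear |
| HLISTA [1] | yes | coherence, ideal thresholds | linear |
| HCISTA, this paper | yes | $C\ge C_*$ (also necessary), any $A$ | linear with a floor if $C>C_*$ |

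Our contributions are the following.

- For every network and every schedule obeying Eq. (3), we prove that HCISTA has finite length and converges to a least-squares solution. The proof needs neither the boundedness assumption of [1] nor the Kurdyka–Łojasiewicz (KŁ) property.
- For the largest schedule allowed by Eq. (3), we describe the possible limits and find the exact value of $C$ from which all of them solve Eq. (4).
- We prove a linear rate when $\lambda^{n+1}/\lambda^n$ is bounded below. A matching worst-case lower bound holds for every network.
- For Gaussian matrices, we prove that every network succeeds on one side of the Donoho–Tanner curve and fails on the other.

Section 2 reviews earlier work. Section 3 proves convergence, and Section 4 identifies the limit and the rate. Section 5 discusses the scope of the results, and Section 6 concludes. The proofs are in the appendices.

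## 2 Related Work

### 2.1 Unfolded and Safeguarded Algorithms

Learned ISTA [3] converges linearly for suitable parameters under a coherence condition [4]. The HLISTA models of [1] extend this to free-form networks. When $N\ge2M$, the coherence condition limits the sparsity to $O(\sqrt M)$. Heaton *et al.* [5] and Banert *et al.* [6] also admit arbitrary networks through safeguards. Their objective is fixed, so the question of vanishing regularization does not arise.

### 2.2 Continuation and Diagonal Methods

Lowering $\lambda$ once the current problem is nearly solved is the idea of fixed-point continuation [7]. The closest result to ours is due to Xiao and Zhang [8]. They solve each stage to an $\ell_\infty$ residual proportional to $\lambda$ and obtain a linear rate, including for basis pursuit, under a restricted eigenvalue condition. See [9], [10] for related results. Their argument keeps the iterates sparse and requires an oversampling factor. We assume nothing about $A$, allow dense iterates, and find the exact Euclidean tolerance at which the limit becomes optimal.

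Diagonal methods [11]–[13] treat general convex problems under the slow control condition $\sum\lambda^n=\infty$. All schedules in this paper violate that condition.

### 2.3 Sharpness and Phase Transitions

Our threshold involves the constant of weak sharp minima [14], whose description by slopes is known [15]. Sharpness gives linear rates for restarted methods in signal recovery [16], [17]. Our length estimate follows the descent principle of Ekeland [18] and Caristi [19]. Its potential has the form of the smoothed concomitant Lasso objective [20].

The phase transition of basis pursuit is classical [21]–[24]. Approximate message passing [25] reaches it using a correction term designed for random matrices. Projected gradient descent [26] reaches it when the $\ell_1$ norm of the signal is known. The Gaussian width estimates in Section 4.3 are routine variants of [22]–[24]. What is new there is the conclusion about HCISTA.

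## 3 HCISTA With Admissible Schedules: Convergence

Let $A\ne0$, let $L=\|A\|^2$, and let $m$ be the smallest positive eigenvalue of $A^TA$. Projecting $b$ onto the range of $A$ changes $f$ only by a constant, so we assume that $X=\{x:Ax=b\}$ is nonempty. Let $P$ be the orthogonal projector onto $\ker A$, and put $d(x)=\operatorname{dist}(x,X)$. Then

$$P\nabla f(x)=0,\qquad m\,d(x)^2\le2f(x)\le\|\nabla f(x)\|^2/m. \tag{5}$$

Unless stated otherwise, $g$ is any convex $G$-Lipschitz function that attains its minimum $g_*$ over $X$. The set of minimizers is $X_*$. For the $\ell_1$ norm, $G=\sqrt N$.

Following [1], fix $\delta\in(\frac14,\frac12)$ and $t\in[\frac1{4\delta L},\frac1L]$, and put $\kappa=1-2t\delta L\in(0,\frac12]$. One iteration of HCISTA is

$$v^n=T_{\lambda^n}(x^n),\qquad w^n=T_{\lambda^n}(u^n),\qquad x^{n+1}=\alpha^nv^n+(1-\alpha^n)w^n, \tag{6}$$

where $u^n$ is the network output and $\alpha^n\in[0,1]$ satisfies

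$$(1-\alpha^n)\|u^n-x^n\|^2\le\alpha^n\kappa\|v^n-x^n\|^2. \tag{7}$$

A *run* is any sequence obeying Eqs. (6) and (7). The network may differ between layers and may be a constant map, so "every network" means "every sequence $u^n$". We write

$$\Delta^n=x^{n+1}-x^n,\qquad\varepsilon=\frac{\sqrt\kappa}2\le\frac1{2\sqrt2},\qquad\tau=(1-\varepsilon)t\in\Big[\frac1{3.1L},\frac1L\Big]. \tag{8}$$

The parameters $t$ and $\delta$ may also vary with $n$, with $\tau$ replaced by its infimum. Only Theorem 2(2) and the necessity part of Theorem 3 require them to be constant.

**Definition 1.** A schedule is *$\theta$-admissible*, for $\theta\in(0,1)$, if

$$0<\lambda^{n+1}\le\min\big\{\lambda^n,\ \max\{\theta\lambda^n,\ C\|\Delta^n\|\}\big\}\quad\text{for all }n.$$

Eq. (3) implies this for every $\theta$. The first lemma contains everything our upper bounds use about the network. Its descent inequality is from [1].

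**Lemma 1.** *There is $\xi^n\in\partial g(v^n)$ such that $r^n=\nabla f(x^n)+\lambda^n\xi^n$ satisfies $x^n-v^n=tr^n$. Moreover,*

$$\|\Delta^n\|\ge\tau\|r^n\|,\qquad F_{\lambda^n}(x^n)-F_{\lambda^n}(x^{n+1})\ge\tfrac L4\|\Delta^n\|^2. \tag{9}$$

*Proof.* See Appendix A.1.

The usual penalty function $g+f/\lambda$ can increase sharply when $\lambda$ falls. We therefore minimize over all larger parameters:

$$\Psi^n=g(x^n)-g_*+\min_{\mu\ge\lambda^n}\Big\{\frac{f(x^n)}\mu+K\mu\Big\},\qquad K=\frac{338G^2}m. \tag{10}$$

**Lemma 2.** *For every positive nonincreasing schedule, $\Psi^n\ge0$ and*

$$\Psi^n-\Psi^{n+1}\ge\min\Big\{G\|\Delta^n\|,\ \frac{L\|\Delta^n\|^2}{4\lambda^n}\Big\}. \tag{11}$$

*Proof.* See Appendix A.2.

Under an admissible schedule, each step either lowers $\Psi$ in proportion to its length or lowers $\lambda$ by a fixed factor. This bounds the tails $\ell^n=\sum_{j\ge n}\|\Delta^j\|$ and $\Lambda^n=\sum_{j\ge n}\lambda^j$.

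**Theorem 1 (Convergence of HCISTA).** *Every run with a $\theta$-admissible schedule satisfies*

$$\ell^n\le\max\Big\{\frac{4C}{\theta L},\frac1G\Big\}\Psi^n+\frac{\theta\lambda^n}{(1-\theta)C},\qquad\Lambda^n\le\frac{\lambda^n+C\ell^n}{1-\theta}. \tag{12}$$

*The sequences $x^n$ and $v^n$ converge to a point $x^\infty\in X$. If $g=\|\cdot\|_1$, then $F_{\lambda^n}(x^n)=o(1/n)$. If also $A^Tb\ne0$, then $x^\infty$ is not a Lasso minimizer for any $\lambda>0$.*

*Proof.* See Appendix A.3.

Thus the optimum in Theorem 2 of [1] must be understood with $\lambda=0$. Assumption 1 of [1] is unnecessary for that conclusion.

## 4 HCISTA With Patient Schedules: Basis Pursuit

Eq. (3) is only an upper bound, and it allows $\lambda^n$ to vanish before the regularizer has any effect. We now consider schedules that fall only when the step is short.

**Definition 2.** An index $n$ is a *trigger* if $C\|\Delta^n\|<\lambda^n$. A schedule is *patient* if it is $\frac12$-admissible and $\lambda^{n+1}=\lambda^n$ whenever $n$ is not a trigger. It has *floor* $\beta>0$ if $\lambda^{n+1}\ge\beta\lambda^n$ for all $n$.

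The main example is the *maximal schedule*

$$\lambda^{n+1}=\min\{\lambda^n,\ C\|\Delta^n\|\}. \tag{13}$$

If $\Delta^n=0$, Eq. (3) has no solution, and we continue with $\lambda^{n+1}=\lambda^n/2$. Taking the larger of Eq. (13) and $\lambda^n/2$ gives a patient schedule with floor $\frac12$. So does the continuation rule that halves $\lambda^n$ at every trigger.

### 4.1 The Limit and the Sharp Threshold

Assume $X_*\ne X$. Define the slope at $z\in X$ and the sharpness constant by

$$s(z)=\min_{\xi\in\partial g(z)}\|P\xi\|,\qquad\sigma=\inf_{z\in X\setminus X_*}\frac{g(z)-g_*}{\operatorname{dist}(z,X_*)}\le G.$$

By the subdifferential sum rule, $s(z)\le a$ is equivalent to Ekeland's inequality

$$g(z)\le g(y)+a\|y-z\|\quad\text{for all }y\in X. \tag{14}$$

The next lemma is known [14], [15]. We include its short proof.

**Lemma 3.** *We have $\sigma=\inf\{s(z):z\in X\setminus X_*\}$. For $g=\|\cdot\|_1$, this infimum is attained and positive.*

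*Proof.* See Appendix B.1.

Put

$$\gamma=\frac1{\tau C},\qquad C_*=\frac1{\tau\sigma}=\frac1{\big(1-\frac12\sqrt{1-2t\delta L}\big)\,t\,\sigma}. \tag{15}$$

**Theorem 2 (Limits of HCISTA).**

1. *Every run with a patient schedule has $s(x^\infty)\le\gamma$. The inequality is strict if $g=\|\cdot\|_1$.*
2. *Let $g=\|\cdot\|_1$, and let $z\in X$ satisfy $0<s(z)<\gamma$. Every neighborhood of $z$ contains the limit of a run with the maximal schedule and with $\Delta^n\ne0$ for all $n$.*

*Proof.* See Appendix B.2.

The slope of the $\ell_1$ norm takes only finitely many values. A fixed tolerance $\gamma$ can therefore force an exact solution.

**Theorem 3 (Sharp Threshold).** *Let $g=\|\cdot\|_1$, and let $A\neq0$ have a nontrivial kernel. For every $b$, the following are equivalent.*

1. *$C\ge C_*$.*
2. *For every $x^0$, every $\lambda^0>0$ and every network, HCISTA with the maximal schedule converges to a basis pursuit solution.*
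3. *The same holds for every patient schedule.*

*For general $g$ with $\sigma>0$, all runs with patient schedules converge to a point of $X_*$ if $C>C_*$.*

*Proof.* See Appendix B.3.

Without a network, that is, with $u^n=x^n$, the same proofs apply with $\varepsilon=0$ and give the threshold $1/(t\sigma)$. Allowing arbitrary networks multiplies it by exactly $1/(1-\varepsilon)<1.55$.

### 4.2 Convergence Rate

**Theorem 4 (Linear Convergence).** *Let $C>C_*$, and let the schedule be patient with floor $\beta$. Put*

$$B=\max\Big\{\frac{347G^2\sigma}{\beta m(\sigma-\gamma)},\ \frac{\Psi^0}{\lambda^0}\Big\},\qquad R=4+\frac{16C^2B}L.$$

*For every network, $x^\infty\in X_*$ and*

$$\|x^n-x^\infty\|\le\frac{R^2\lambda^0}{2C}\Big(1-\frac1R\Big)^n. \tag{16}$$

*Proof.* See Appendix B.4.

If $g$ is a norm and $x^0=0$, taking $\mu=\lambda^0$ in Eq. (10) gives

$$\Psi^0/\lambda^0\le K+\|b\|^2/\big(2(\lambda^0)^2\big). \tag{17}$$

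Hence $C=2C_*$, $\beta=\frac12$ and $\lambda^0\ge\sqrt m\|b\|/G$ give $R=O\big(LG^2/(m\sigma^2)\big)$. The next theorem, in which $G=2$, shows that even a network that knows the solution cannot improve this order.

**Theorem 5 (Lower Bound for Every Network).** *Let $0<m\le L$ and $0<\sigma\le10^{-5}$. There is a $3\times4$ basis pursuit problem with these constants and a unique solution $x^*$, for which every run with a patient schedule and $C\ge2C_*$ satisfies*

$$\limsup_{n\to\infty}\|x^n-x^*\|^{1/n}\ge1-c_0\,\frac{m\sigma^2}L,\qquad c_0=1.2\times10^7.$$

*Proof.* See Appendix B.5.

### 4.3 Gaussian Measurements

Let $g=\|\cdot\|_1$, let $A$ have independent $\mathcal N(0,1/M)$ entries, and let $x^\natural$ be a deterministic vector with $k$ nonzero entries. Suppose that $M/N\to\omega\in(0,1)$ and $k/N\to\rho\in(0,1)$. The Donoho–Tanner curve is $\omega=\psi(\rho)$, where

$$\psi(\rho)=\min_{\nu\ge0}\big\{\rho(1+\nu^2)+(1-\rho)\,\mathbb E(|Z_1|-\nu)_+^2\big\},\qquad Z_1\sim\mathcal N(0,1). \tag{18}$$

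**Theorem 6 (Phase Transition of HCISTA).** *Let $\omega\ne\psi(\rho)$. There are $C_0,c>0$, depending only on $(\omega,\rho)$, such that the following holds with probability tending to one. It holds simultaneously for all $C\ge C_0/\sqrt N$, all networks, all initial values and all patient schedules.*

1. *If $\omega>\psi(\rho)$, then for every noise vector $e$, a run on $b=Ax^\natural+e$ satisfies $\|x^\infty-x^\natural\|\le C_0\|e\|$. If $e=0$, $x^0=0$, $\lambda^0\ge\|b\|/\sqrt N$ and the floor is $\frac12$, then Eq. (16) holds with $R\le C_0C^2N$.*
2. *If $\omega<\psi(\rho)$ and $b=Ax^\natural$, then $\operatorname{sgn}x_i^\infty\ne\operatorname{sgn}x_i^\natural$ for at least $cN$ indices in the support of $x^\natural$.*

*Proof.* See Appendix B.6.

Every fixed $C>0$ qualifies for large $N$. Taking $C=C_0/\sqrt N$ gives a contraction factor independent of the dimension.

## 5 Discussion

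### 5.1 Role of the Network

The network in Theorem 6 may depend on $A$ and on $x^\natural$. It still cannot recover a signal beyond the basis pursuit curve. A learned prior can move the transition only if the schedule is not patient, if $C<C_0/\sqrt N$, or if the iteration is stopped early. Our results leave room for the finite-depth gains reported in [1].

### 5.2 Role of the Floor

A floor departs from Eq. (3), but a uniform rate is impossible without such a change. Take $g=\|\cdot\|_1$, $x^0=0$, no network, and $\lambda^0=\|A^Tb\|_\infty-\eta$ with $\eta>0$ small. Then $\|\Delta^0\|\le t\eta\sqrt N$, so Eq. (3) gives $\lambda^n\le Ct\eta\sqrt N$ for $n\ge1$. Since $\|P\Delta^n\|\le t\lambda^n\sqrt N$,

$$\|Px^n\|\le t\eta\sqrt N\,(1+nCt\sqrt N).$$

Approaching a solution $x^*$ with $Px^*\ne0$ thus takes $\Omega(1/\eta)$ iterations.

### 5.3 Relation to the Experiments on HCISTA

The experiments with untrained networks in [1] use $\omega=0.5$, $\rho=0.1$ and $C=1$. Since $\psi(0.1)\approx0.33$, they lie on the successful side of Theorem 6. They also multiply Eq. (13) by $0.999$, which makes the schedule admissible but not patient. Theorem 1 applies to it directly.

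Theorem 4 tolerates mild damping. It remains true if $\lambda^{n+1}\ge(1-4/R)\lambda^n$ at non-triggers, as shown in Appendix B.4. Our constants are too crude to certify the value $0.999$, and we report no new experiments.

## 6 Conclusion

Tying the regularization parameter to the step length changes the problem that HCISTA solves. The iterates always converge to a least-squares solution. Under the maximal schedule, the limit satisfies Ekeland's inequality with constant $1/(\tau C)$, and it solves basis pursuit from every initialization exactly when $C\ge C_*$. The network changes this threshold and the worst-case complexity by bounded factors, and it leaves the Gaussian phase transition unchanged. Theorems 1, 2(1) and 4 also cover other convex Lipschitz regularizers, including group and nuclear norms.

## Appendix A: Proofs for Admissible Schedules

We omit the index $n$ within a single step and write $x^+=x^{n+1}$.

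### A.1 Proof of Lemma 1

The existence of $\xi$ is the optimality condition of the proximal map. Since $T_\lambda$ is nonexpansive, Eq. (7) gives

$$\|x^+-v\|\le(1-\alpha)\|u-x\|\le\sqrt{\alpha(1-\alpha)\kappa}\,\|v-x\|\le\varepsilon\|v-x\|.$$

Hence $\|\Delta\|\ge(1-\varepsilon)\|v-x\|=\tau\|r\|$.

For $t\le1/L$ and any $y$, the proximal gradient inequality [2, Lemma 2.3] reads

$$2t\big(F_\lambda(x)-F_\lambda(T_\lambda y)\big)\ge\|T_\lambda y-x\|^2-\|y-x\|^2.$$

Apply it with $y=x$ and $y=u$. Convexity and Eq. (7) give

$$2t\big(F_\lambda(x)-F_\lambda(x^+)\big)\ge\alpha(1-\kappa)\|v-x\|^2+(1-\alpha)\|w-x\|^2\ge(1-\kappa)\|\Delta\|^2.$$

Finally, $(1-\kappa)/(2t)=\delta L\ge L/4$. ∎

### A.2 Proof of Lemma 2

By Eq. (5), $f(x)/\mu+K\mu\ge2\sqrt{Kf(x)}\ge26G\,d(x)$. Also $g(x)\ge g_*-G\,d(x)$. Hence $\Psi^n\ge0$.

The minimum in Eq. (10) is attained at $\mu=\max\{\lambda,\sqrt{f(x)/K}\}$. This value is feasible for $\Psi^{n+1}$, because the schedule is nonincreasing. Therefore

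$$\begin{aligned}\Psi^n-\Psi^{n+1}&\ge\frac{F_\lambda(x)-F_\lambda(x^+)}\mu+\Big(1-\frac\lambda\mu\Big)\big(g(x)-g(x^+)\big)\\&\ge\frac{L\|\Delta\|^2}{4\mu}-\Big(1-\frac\lambda\mu\Big)G\|\Delta\|.\end{aligned}$$

If $\mu=\lambda$, the last expression is $L\|\Delta\|^2/(4\lambda)$.

If $\mu>\lambda$, then $\|\nabla f(x)\|\ge\sqrt{2mK}\,\mu=26G\mu$. Thus $\|r\|\ge25G\mu$ and $\|\Delta\|\ge25G\mu/(3.1L)\ge8G\mu/L$. The last expression is then at least $G\|\Delta\|$. ∎

### A.3 Proof of Theorem 1

Consider the steps $j\ge n$ with $C\|\Delta^j\|\ge\theta\lambda^j$. By Eq. (11), each lowers $\Psi$ by at least $\min\{G,\theta L/(4C)\}\|\Delta^j\|$. Since $\Psi$ is nonnegative and nonincreasing, their total length is at most the first term of the bound on $\ell^n$.

Every other step has $\|\Delta^j\|<\theta\lambda^j/C$ and $\lambda^{j+1}\le\theta\lambda^j$. Summing a geometric series gives the second term. Summing $\lambda^{j+1}\le\theta\lambda^j+C\|\Delta^j\|$ over finite ranges gives the bound on $\Lambda^n$.

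Thus $x^n$ converges. By Eq. (9), $\|r^n\|$ is summable, so $v^n$ has the same limit. The sequence $\|\nabla f(x^n)\|\le\|r^n\|+G\lambda^n$ is also summable, so $x^\infty\in X$.

Let $g=\|\cdot\|_1$. The sequence $F_{\lambda^n}(x^n)$ is nonincreasing by Eq. (9). It is summable by Eq. (5) and $\Lambda^0<\infty$. It is therefore $o(1/n)$. If $x^\infty$ minimizes $F_\lambda$ with $\lambda>0$, then $\nabla f(x^\infty)=0$ implies $0\in\partial g(x^\infty)$. Hence $x^\infty=0$ and $A^Tb=0$. ∎

## Appendix B: Proofs for Patient Schedules

A patient schedule has infinitely many triggers, because $\lambda^n\to0$. At each trigger, Eqs. (5) and (9) give

$$\|r^n\|<\gamma\lambda^n,\qquad\|P\xi^n\|<\gamma. \tag{19}$$

### B.1 Proof of Lemma 3

For $z\in X\setminus X_*$, apply Eq. (14) with $a=s(z)$ and with $y$ the nearest point of $X_*$. This gives $s(z)\ge\sigma$.

Conversely, let $a>\sigma$ and choose $z\in X$ with $g(z)-g_*<a\operatorname{dist}(z,X_*)$. The function $g+a\|\cdot-z\|$ is coercive on $X$, so it has a minimizer $z'$ there. By the triangle inequality, $z'$ satisfies Eq. (14), so $s(z')\le a$. If $z'\in X_*$, then $g_*+a\|z'-z\|\le g(z)$, contrary to the choice of $z$.

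The $\ell_1$ norm has only finitely many subdifferentials, and $s(z)=0$ only on $X_*$. This proves the last claim. ∎

### B.2 Proof of Theorem 2

**1) Bound on the slope.** The vectors $\xi^n\in\partial g(v^n)$ are bounded, and $v^n\to x^\infty$. Any cluster point along the triggers lies in $\partial g(x^\infty)$, so Eq. (19) gives $s(x^\infty)\le\gamma$.

For the $\ell_1$ norm, $v^n$ eventually has the signs of $x^\infty$ on the support of $x^\infty$. Then $\xi^n\in\partial g(x^\infty)$, and the inequality is strict.

**2) Construction of a run.** We tilt $g$ so that $z$ becomes optimal, and then use the network to slow the resulting drift.

*The tilted problem.* Let $\xi\in\partial g(z)$ minimize $\|P\xi\|$, and put $h=-P\xi$. Then $0<\|h\|<\gamma$. If $z_i=0$ and $h_i\ne0$, optimality over $\xi_i\in[-1,1]$ gives $\xi_i=\operatorname{sgn}h_i$. After adding an arbitrarily small positive multiple of $h$ to $z$, we may therefore assume that

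$$z\in X,\qquad\xi\in\partial g(z),\qquad\operatorname{supp}h\subset\operatorname{supp}z.$$

The vector $\xi+h$ lies in the range of $A^T$. Hence $z$ minimizes $\tilde g=g+\langle h,\cdot\rangle$ over $X$.

Starting from $y^0=z$, define

$$\begin{aligned}y^{n+1}&=\mathcal S_{t\lambda^n}\big(y^n-t\nabla f(y^n)-t\lambda^nh\big),\\D^n&=\big(\|y^{n+1}-y^n\|^2+(\tau\lambda^n\|h\|)^2\big)^{1/2},\\\lambda^{n+1}&=\min\{\lambda^n,CD^n\}>0.\end{aligned}$$

The sequence $y^n$ is a run for $\tilde g$ without a network. Put $\chi=\|h\|/\gamma<1$, $\theta=(1+\chi)/2$ and $C'=C\theta/(\theta-\chi)$. Comparing $C\|y^{n+1}-y^n\|$ with $(\theta-\chi)\lambda^n$ shows that

$$CD^n\le C\|y^{n+1}-y^n\|+\chi\lambda^n\le\max\{\theta\lambda^n,\ C'\|y^{n+1}-y^n\|\}.$$

So the schedule is $\theta$-admissible for this run, with constant $C'$. Its initial potential is a constant times $\lambda^0$, since $f(z)=0$ and $z$ is optimal for $\tilde g$. By Theorem 1, both $\sup_n\|y^n-z\|$ and $\Lambda^0$ are $O(\lambda^0)$ as $\lambda^0\to0$.

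*Removing the tilt.* Choose $\lambda^0$ so small that $y^n_i+ah_i$ has the sign of $z_i$ for all $n$, all $i\in\operatorname{supp}h$ and all $0\le a\le t\Lambda^0$. Soft thresholding is a translation wherever its output has a fixed nonzero sign. Since $Ah=0$, it follows that

$$T_{\lambda^n}(y^n+ah)=y^{n+1}+(a+t\lambda^n)h\quad\text{if }0\le a+t\lambda^n\le t\Lambda^0. \tag{20}$$

On $\operatorname{supp}h$, the vector $y^{n+1}-y^n$ agrees with $-t\big(\nabla f(y^n)+\lambda^n(\xi+h)\big)$, which is orthogonal to $h$. Hence

$$\langle y^{n+1}-y^n,h\rangle=0. \tag{21}$$

Now set

$$a^n=\tau\sum_{j<n}\lambda^j,\qquad x^n=y^n+a^nh,\qquad u^n=x^n-2\varepsilon t\lambda^nh,\qquad\alpha^n=\tfrac12.$$

Eq. (20) gives $v^n=y^{n+1}+(a^n+t\lambda^n)h$ and $w^n=v^n-2\varepsilon t\lambda^nh$. Their average is $x^{n+1}$, so Eq. (6) holds.

By Eq. (21), $\|v^n-x^n\|\ge t\lambda^n\|h\|$. Since $4\varepsilon^2=\kappa$, Eq. (7) holds. Eq. (21) also gives $\|\Delta^n\|=D^n>0$, so the schedule is maximal. The limit of this run is within $O(\lambda^0)$ of $z$. ∎

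### B.3 Proof of Theorem 3

The inequality $C\ge C_*$ means $\gamma\le\sigma$. In that case Theorem 2(1) gives $s(x^\infty)<\sigma$, and Lemma 3 gives $x^\infty\in X_*$. For general $g$, the same argument works when $\gamma<\sigma$.

If $\gamma>\sigma$, Lemma 3 provides $z\in X\setminus X_*$ with $0<s(z)<\gamma$. Since $X_*$ is closed, Theorem 2(2) provides a run with the maximal schedule whose limit lies outside $X_*$. ∎

### B.4 Proof of Theorem 4

**1) The potential at a trigger.** Since $\gamma<\sigma\le G$, Eq. (19) gives $\|\nabla f(x)\|\le2G\lambda$. By Eq. (5) and $t\le1/m$,

$$f(x)\le\frac{2G^2\lambda^2}m,\qquad\|x-v\|\le\frac{G\lambda}m,\qquad d(v)\le\frac{3G\lambda}m.$$

Let $z$ be the projection of $v$ onto $X$, and let $y$ be the projection of $z$ onto $X_*$. Then

$$\begin{aligned}g(v)-g_*&\le\langle\xi,v-y\rangle\le G\,d(v)+\gamma\|z-y\|,\\\sigma\|z-y\|&\le g(z)-g_*\le g(v)-g_*+G\,d(v).\end{aligned}$$

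Together these give $g(v)-g_*\le2G\,d(v)\,\sigma/(\sigma-\gamma)$. Taking $\mu=\lambda$ in Eq. (10), we obtain

$$\Psi^n\le\frac{G^2\lambda^n}m\Big(\frac{6\sigma}{\sigma-\gamma}+1+2+338\Big)\le\frac{347G^2\sigma}{m(\sigma-\gamma)}\lambda^n. \tag{22}$$

This estimate does not use the floor.

**2) The potential at every step.** We claim that $\Psi^n\le B\lambda^n$ for all $n$. This holds for $n=0$. At a non-trigger, $\lambda$ is unchanged and $\Psi$ does not increase. At a trigger, Eq. (22) gives $\Psi^{n+1}\le\Psi^n\le\beta B\lambda^n\le B\lambda^{n+1}$.

**3) The rate.** We have $L/C\le\gamma<G$. Eq. (12) with $\theta=\frac12$ therefore gives

$$\ell^n\le\frac{(R-2)\lambda^n}{2C},\qquad\Lambda^n\le R\lambda^n.$$

Consequently $\Lambda^{n+1}=\Lambda^n-\lambda^n\le(1-1/R)\Lambda^n$, and so $\lambda^n\le R\lambda^0(1-1/R)^n$. Since $\|x^n-x^\infty\|\le\ell^n$, Eq. (16) follows. Also $g(x^n)-g_*\le\Psi^n\to0$, so $x^\infty\in X_*$. ∎

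For the damped schedules of Section 5.3, only step 2 changes. At a non-trigger, Eq. (11) and $G>L/C$ give

$$\Psi^{n+1}\le\Big(B-\frac L{4C^2}\Big)\lambda^n\le B\Big(1-\frac4R\Big)\lambda^n\le B\lambda^{n+1}.$$

### B.5 Proof of Theorem 5

**1) The instance.** Let $h=(1,\eta-1,2\eta,0)$, and choose $\eta\in(0,1)$ with $\eta/\|h\|=\sigma$. Put $\hat h=h/\|h\|$, so that $\hat h_3=2\sigma$. Choose $A\in\mathbb R^{3\times4}$ with

$$A^TA=m(I-\hat h\hat h^T)+\operatorname{diag}(0,0,0,L-m).$$

Let $x^*=(1,1,0,0)$ and $b=Ax^*$. The kernel of $A$ is spanned by $h$, and $g(x^*+ah)-g(x^*)=\eta a+2\eta|a|$ for small $|a|$. By convexity, $x^*$ is the unique solution and the sharpness constant is $\sigma$. Since $\gamma\le\sigma/2$, every run under consideration converges to $x^*$.

**2) The error at a trigger.** For large $n$, the first two coordinates of $v^n$ are positive. Thus $\xi_1=\xi_2=1$ and $\langle\xi,\hat h\rangle=\sigma(1+2\xi_3)$. At a trigger, Eq. (19) forces $-\frac34<\xi_3<-\frac14$. Hence $v_3=0$ and $m|x_3|=mt|r_3|\le\gamma\lambda$. The third coordinate of $r$ is

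$$r_3=mx_3-2m\sigma\langle x-x^*,\hat h\rangle+\lambda\xi_3.$$

It follows that $2m\sigma\|x-x^*\|\ge(\frac14-2\gamma)\lambda\ge\lambda/8$. At every sufficiently late trigger,

$$\|x^n-x^*\|\ge\frac{\lambda^n}{16m\sigma}. \tag{23}$$

**3) The remaining length.** Split the steps $j\ge n$ according to which term attains the minimum in Eq. (11). The Cauchy–Schwarz inequality gives

$$\|x^n-x^*\|\le\ell^n\le\Psi^n/G+\sqrt{4\Lambda^n\Psi^n/L}.$$

Here $G=2$, and Eq. (22) gives $\Psi^n\le2776\lambda^n/m$ at a trigger. Since $\sigma\le10^{-5}$, the term $\Psi^n/G$ is at most half of the right side of Eq. (23). Therefore

$$\Lambda^n\ge\frac{L\lambda^n}{4096\cdot2776\,m\sigma^2}\ge\frac{L\lambda^n}{c_0m\sigma^2}.$$

This extends to all large $n$, because the first trigger $n'\ge n$ has $\lambda^{n'}=\lambda^n$ and $\Lambda^{n'}\le\Lambda^n$. Hence $\Lambda^{n+1}\ge(1-c_0m\sigma^2/L)\Lambda^n$ for large $n$.

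Suppose that $\|x^n-x^*\|=O(q^n)$ with $0<q<1$. Applying Eq. (23) at $n'$ gives $\lambda^n=O(q^n)$, and hence $\Lambda^n=O(q^n)$. Thus $q\ge1-c_0m\sigma^2/L$. ∎

### B.6 Proof of Theorem 6

Let $Z\sim\mathcal N(0,I_N)$. We use three known facts.

- *Escape through a mesh* [22], [23]. Let $\mathcal T$ be a closed subset of the unit sphere, and put $w(\mathcal T)=\mathbb E\sup_{h\in\mathcal T}\langle Z,h\rangle$. If $w(\mathcal T)<\sqrt{p-1}$, a uniformly random subspace of codimension $p$ meets $\mathcal T$ with probability at most $\exp(-(\sqrt{p-1}-w(\mathcal T))^2/2)$.
- *Statistical dimension* [24, Proposition 4.5]. If $\mathcal K$ is the cone generated by $\partial g(x^\natural)$, then $\mathbb E\operatorname{dist}(Z,\mathcal K)^2=N(\psi(\rho)+o(1))$.
- *Extreme eigenvalues* [27]. In probability, $m\to(\omega^{-1/2}-1)^2$ and $L\to(\omega^{-1/2}+1)^2$.

Since $\gamma\le3.1L/C$, a large enough $C_0$ makes $\gamma/\sqrt N$ smaller than any prescribed positive constant, with probability tending to one.

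**1) The case $\omega>\psi(\rho)$.** Let $\nu$ attain the minimum in Eq. (18). Choose $c_1>0$ with $\sqrt{\psi(\rho)}+\nu c_1<\sqrt\omega$. Let $\mathcal T$ consist of the unit vectors $h$ with $\langle\xi,h\rangle\le c_1\sqrt N$ for all $\xi\in\partial g(x^\natural)$. For $h\in\mathcal T$,

$$\langle Z,h\rangle\le\operatorname{dist}\big(Z,\nu\,\partial g(x^\natural)\big)+\nu c_1\sqrt N.$$

A coordinatewise computation shows that the squared distance has mean $N(\psi(\rho)+o(1))$. Thus $\ker A$ misses $\mathcal T$ with probability tending to one. On this event,

$$g(x^\natural+h)\ge g(x^\natural)+c_1\sqrt N\|h\|\quad\text{for all }h\in\ker A. \tag{24}$$

Choose $C_0$ so that $\gamma\le c_1\sqrt N/2$. Put $p=A^\dagger e$ and $h=x^\infty-x^\natural-p$. Then $x^\natural+p\in X$, $h\in\ker A$ and $\|p\|\le\|e\|/\sqrt m$. By Eq. (24), Theorem 2(1) and Eq. (14),

$$g(x^\natural)+c_1\sqrt N\|h\|-\sqrt N\|p\|\le g(x^\infty)\le g(x^\natural)+\sqrt N\|p\|+\gamma\|h\|.$$

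Hence $\|x^\infty-x^\natural\|\le(1+4/c_1)\|e\|/\sqrt m$.

For $e=0$, Eq. (24) gives $\sigma\ge2\gamma$. Together with Eq. (17), this gives $B=O(N)$ and $R=O(C^2N)$. Enlarging $C_0$ absorbs the constants.

**2) The case $\omega<\psi(\rho)$.** Choose $c_2>0$ with $\sqrt{1-\psi(\rho)}+2c_2/\sqrt\rho<\sqrt{1-\omega}$. Let $\mathcal T$ consist of the normalizations of all vectors within distance $c_2\sqrt N$ of $\partial g(x^\natural)$. Every subgradient has norm at least $\sqrt k$. So for large $N$ these vectors are nonzero, and each point of $\mathcal T$ is within $2c_2\sqrt{N/k}$ of a unit vector in $\mathcal K$.

By Moreau's decomposition, the projection of $Z$ onto $\mathcal K$ has mean squared norm $N(1-\psi(\rho)+o(1))$. Hence

$$w(\mathcal T)\le\sqrt N\Big(\sqrt{1-\psi(\rho)}+2c_2/\sqrt\rho+o(1)\Big).$$

The range of $A^T$ is uniformly random with codimension $N-M$, so it misses $\mathcal T$ with probability tending to one. On this event, $s(x^\natural)>c_2\sqrt N$.

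Choose $C_0$ so that $\gamma\le c_2\sqrt N/2$. By Theorem 2(1), some $\xi\in\partial g(x^\infty)$ has $\|P\xi\|<\gamma$. Let $J$ be the set of indices in the support of $x^\natural$ at which the signs of $x^\infty$ and $x^\natural$ differ. Replacing $\xi_i$ by $\operatorname{sgn}x_i^\natural$ for $i\in J$ produces an element of $\partial g(x^\natural)$ within $2\sqrt{|J|}$ of $\xi$. Therefore $c_2\sqrt N\le\gamma+2\sqrt{|J|}$, and $|J|\ge c_2^2N/16$. ∎
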